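\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Loop}{\mathrm{Loop}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\newcommand{\algobox}[2]{\begin{center}\fbox{\begin{minipage}{0.88\linewidth}
\begin{center}\textbf{\texttt{#1}}\end{center}
#2
\end{minipage}}\end{center}}

\title{Near-Optimal Rates without Individual Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\lambda$-strongly convex average of $n$ smooth, possibly non-convex functions can be minimized with $\tilde O(n+n^{3/4}\sqrt{\bar L/\lambda})$ gradient evaluations, where $\bar L$ is the mean of the smoothness parameters. We show that $\bar L$ can be replaced by the power mean of any order $p>2/5$, which can save a polynomial factor in $n$. We also prove a lower bound for all randomized algorithms. On ill-conditioned problems the two bounds agree up to a factor $n^{o(1)}$ for every choice of the smoothness parameters, and up to a constant when the parameters are equal. In particular, the exponent $3/4$ is optimal, which answers a question of Shalev-Shwartz.
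\end{abstract}

\section{Introduction}

This paper is about the number of gradient evaluations needed to solve
\[
\min_{w\in\reals^d} F(w) := \frac1n\sum_{i=1}^n f_i(w)~,
\]
where $F$ is $\lambda$-strongly convex and each $f_i$ is $L_i$-smooth but need not be convex. Let $\bar L=\frac1n\sum_i L_i$. By accelerating a dual-free variant of SDCA, \citet{shalev2016} obtained the rate $\tilde O(n+n^{3/4}\sqrt{\bar L/\lambda})$. He asked whether $n^{3/4}$ can be lowered to $n^{1/2}$, the factor that is attainable when every $f_i$ is convex.

We show that the dependence on the $L_i$ in this rate can be improved, and that the exponent $3/4$ cannot. Order the functions so that $L_1\ge\dots\ge L_n\ge0$, with $L_1>0$, and for $p\in(0,1]$ let
\begin{equation}\label{eqn:Lambda}
\Lambda_p := \max_{k\in[n]}\left(\frac kn\right)^{1/p}L_k
~\le~\Big(\frac1n\sum_{i=1}^n L_i^p\Big)^{1/p}~\le~\bar L~.
\end{equation}
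For every fixed $p>2/5$ we give an algorithm with the rate
\[
O\left(\Big(n+n^{3/4}\sqrt{\Lambda_p/\lambda}\Big)\log(1/\epsilon)\right).
\]
Up to a constant this is never worse than the earlier rate, and it can be much better. For example, if $L_i=L/i^2$ then the second term drops from $n^{1/4}\sqrt{L/\lambda}$ to $n^{-1/4}\sqrt{L/\lambda}$.

We then prove that, for any $L_1,\dots,L_n$ with $\Lambda_{2/5}/\lambda\ge16\sqrt n$, every randomized algorithm needs
\[
\Omega\left(n^{3/4}\sqrt{\Lambda_{2/5}/\lambda}\,\log(1/\epsilon)\right)
\]
gradient evaluations, even on quadratics. When all the $L_i$ equal $L$, so does every $\Lambda_p$. The complexity for $L/\lambda\ge 16\sqrt n$ is then $\Theta(n^{3/4}\sqrt{L/\lambda}\log(1/\epsilon))$, so the answer to the question above is negative. For arbitrary $L_i$, letting $p$ approach $2/5$ brings our two bounds within a factor $e^{O(\sqrt{\log n})}$ of each other.

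\paragraph{Related work:}
The rate of \citet{shalev2016} relies on the Catalyst scheme of \citet{lin2015}. Katyusha~X \citep{allen2018} is a direct method that attains $O((n+n^{3/4}\sqrt{L/\lambda})\log(1/\epsilon))$ for $L$-smooth $f_i$. For convex $f_i$, the factor $n^{1/2}$ is optimal \citep{woodworth2016}, and unequal smoothness parameters were treated by \citet{wang2022}. We know of no earlier rate that improves on $\bar L$ under our assumptions.

Lower bounds with the factor $n^{3/4}$ were proved by \citet{zhougu2019} and \citet{han2024} for linear-span algorithms under the weaker assumption $\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(u)\|^2\le L^2\|w-u\|^2$. Their individual functions have smoothness of order $\sqrt n\,L$, so in terms of $\bar L$ these bounds give only $n^{1/2}$. \citet{peng2026} proved tight lower bounds under individual smoothness for finding stationary points and under the Polyak--{\L}ojasiewicz condition. Their results cover strongly convex $F$ when $L/\lambda=O(\sqrt n)$, which is the range in which the term $n$ dominates. The optimality of $n^{3/4}$ under individual smoothness is listed as open by \citet{zhou2026}.

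Our algorithm is built from the accelerated method of \citet{nesterov1983} and the SVRG estimator of \citet{johnson2013}. Evaluating the smoother summands less often is the idea of gradient sliding \citep{lan2022}, which has been extended to a non-convex summand \citep{kovalev2022} and applied recursively \citep{kovalev2024}. Nested reference points were used for variance reduction by \citet{zhou2018}. The new part is a guarantee that passes through many levels of recursion while the total loss in the variance terms stays bounded.

Our lower bound shares with \citet{peng2026} the idea of spreading the hidden information thinly over all the $f_i$, but the construction and analysis are different. The technique of conditioning a random matrix on adaptive queries is taken from lower bounds for a single matrix \citep{simchowitz2018,braverman2020}.

\section{Rates without Individual Convexity}

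Section~\ref{sec:upper} presents the algorithm and its rate, Section~\ref{sec:lower} presents the lower bound, and Section~\ref{sec:compare} compares them.

Throughout, $L$-smooth means that the gradient is $L$-Lipschitz, and $F$ is $\lambda$-strongly convex if $F-\frac\lambda2\|\cdot\|^2$ is convex. The minimizer of $F$ is $w^*$. A \emph{query} is a pair $(i,w)$, and its answer is $(f_i(w),\nabla f_i(w))$. An algorithm knows $n,d,\lambda$ and the $L_i$. Its queries and its output may be any measurable functions of its random seed and of the previous answers. We take the origin as the starting point, and call an output $\hat w$ \emph{$\epsilon$-accurate} if
\[
\E[F(\hat w)-F(w^*)]~\le~\epsilon\cdot\tfrac\lambda2\|w^*\|^2~.
\]
The right-hand side is at most $\epsilon\,(F(0)-F(w^*))$.

\subsection{Nested acceleration}\label{sec:upper}

The following rough calculation motivates the algorithm. Take a group of $k$ functions whose smoothness is about $L_k$, and estimate their gradients as in SVRG, relative to an anchor point. If each function is sampled once per anchor, the noise allows a total step size of about $n/(\sqrt k L_k)$ per anchor. An accelerated method then needs about $(\sqrt kL_k/(n\lambda))^{1/2}$ anchors, each costing $k$ queries. The total is $k^{5/4}\sqrt{L_k/(n\lambda)}$, and its maximum over $k$ is $n^{3/4}\sqrt{\Lambda_{2/5}/\lambda}$. To let each group move its anchor at its own pace, we nest one accelerated loop per group.

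Let $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. This sequence is increasing, and
\begin{equation}\label{eqn:t}
t_k^2=t_{k-1}^2+t_k=\sum_{m=1}^k t_m~,\qquad t_k\ge k/2~.
\end{equation}
Algorithm 1 is Nesterov's method with the gradient step replaced by a subroutine $\mathcal A$. The subroutine returns a new point together with a vector that plays the role of the gradient. The loop returns a pair of the same kind, so it can serve as the subroutine of another loop.

\algobox{Algorithm 1: $\Loop(\mathcal A,y,K,\sigma)$}{
\textbf{Input:} Subroutine $\mathcal A$, point $y$, length $K$, step sizes $\sigma_0\ge\dots\ge\sigma_K>0$\\
\textbf{Initialize:} $x_0=z_0=y$, $s_0=0$\\
\textbf{For} $k=1,\dots,K$\\
\hspace*{1.5em}$y_k=(1-1/t_k)\,x_{k-1}+z_{k-1}/t_k$\\
\hspace*{1.5em}$(x_k,g_k)=\mathcal A(y_k)$\\
\hspace*{1.5em}$s_k=s_{k-1}+(t_k/t_K^2)\,g_k$\\
\hspace*{1.5em}$z_k=y-\sigma_k s_k$\\
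\textbf{Output:} $(x_K,s_K)$
}

Since $\Lambda_p$ is non-decreasing in $p$, it suffices to treat $p\in(2/5,1/2]$. Fix such a $p$ and set
\[
\theta=\frac52-\frac1p\in\Big(0,\frac12\Big]~,\qquad N=\lceil 64^{1/\theta}\rceil~,\qquad J=\lfloor\log_{2N}n\rfloor~.
\]
Let $\nu_{-1}=0$, and for $j=0,\dots,J$ let
\[
\nu_j=n\,(2N)^{j-J}~,\qquad I_j=\{i\in[n]:\nu_{j-1}<i\le\nu_j\}~,\qquad \beta_j=2^{j-J-1}~.
\]
The groups $I_0,\dots,I_J$ partition $[n]$, and $I_0$ holds the largest $L_i$. The step sizes of the levels are
\begin{equation}\label{eqn:eta}
\eta_J=\frac{\sqrt n}{4N^2\Lambda_p}~,\qquad \eta_{j-1}=\frac{(1+\beta_j)\,\eta_j}{t_N^2}\quad(1\le j\le J)~.
\end{equation}
Algorithm 2 is always entered at level $J$. Hence, while a call at level $0$ runs, exactly one call is active at each level.

\algobox{Algorithm 2: $\Step_j(y)$}{
\textbf{Anchor:} Store $v_j=y$ and $\mu_j=\sum_{i\in I_j}\nabla f_i(v_j)$\\[2pt]
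\textbf{If} $j\ge1$\\
\hspace*{1.5em}Set $\sigma_k=\big(1+\beta_j(1-k/N)\big)\,\eta_j$ for $k=0,\dots,N$\\
\hspace*{1.5em}\textbf{Output:} $\Loop(\Step_{j-1},y,N,\sigma)$\\[2pt]
\textbf{If} $j=0$\\
\hspace*{1.5em}\textbf{For} $l=1,\dots,J$\\
\hspace*{3em}Let $k_l$ be the current loop counter of the active call to $\Step_l$\\
\hspace*{3em}Set $q_l=\prod_{m=1}^l (t_{k_m}/t_N^2)$\\
\hspace*{3em}Form $I_l'$ by keeping each $i\in I_l$ independently with probability $q_l$\\[2pt]
\hspace*{1.5em}$\displaystyle g=\frac1n\sum_{l=0}^J\mu_l+\frac1n\sum_{l=1}^J\frac1{q_l}\sum_{i\in I_l'}\big(\nabla f_i(y)-\nabla f_i(v_l)\big)$\\[2pt]
\hspace*{1.5em}\textbf{Output:} $(y-\eta_0 g,\;g)$
}

An \emph{epoch} of length $M$ from a point $w$ runs $\Loop(\Step_J,w,M,\sigma)$ with $\sigma_0=\dots=\sigma_M=t_M^2\eta_J$, and returns the point $x_M$.

\begin{theorem}\label{thm:upper}
Let $p\in(2/5,1/2]$, and suppose that each $f_i$ is $L_i$-smooth.
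\begin{enumerate}
\item[(a)] If $F$ is convex, then an epoch of length $M$ from $w$ makes at most $6nM$ queries in expectation, and for every $u\in\reals^d$,
\[
\E[F(x_M)]-F(u)~\le~\frac{8N^2\Lambda_p\,\|w-u\|^2}{\sqrt n\,M^2}~.
\]
\item[(b)] If $F$ is $\lambda$-strongly convex and $\epsilon\in(0,1)$, then $\lceil\log_2(1/\epsilon)\rceil$ consecutive epochs of length $M=\lceil 6Nn^{-1/4}\sqrt{\Lambda_p/\lambda}\rceil$ produce an $\epsilon$-accurate point. The expected number of queries is at most
\[
\Big(6n+36N\,n^{3/4}\sqrt{\Lambda_p/\lambda}\Big)\,\lceil\log_2(1/\epsilon)\rceil~.
\]
\end{enumerate}
\end{theorem}

The constant $N$ depends only on $p$. It is large, and we have not tried to optimize it. \citet{shalev2016} states his result for $f_i=\phi_i+\frac\lambda2\|\cdot\|^2$ with $L_i$-smooth $\phi_i$. Passing from $L_i$ to $L_i+\lambda$ increases $\Lambda_p$ by at most $\lambda$, so our rate holds in that setting too.

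\subsection{A lower bound}\label{sec:lower}

Denote
\[
\Gamma=n^{3/4}\sqrt{\Lambda_{2/5}/\lambda}=\max_{k\in[n]}\;k^{5/4}\sqrt{\frac{L_k}{n\lambda}}~.
\]

\begin{theorem}\label{thm:lower}
Suppose that $\Gamma\ge4n$. For every integer $T\ge0$ there is a dimension $d$ with the following property. For every randomized algorithm that makes at most $T$ queries, there are quadratics $f_1,\dots,f_n$ on $\reals^d$ such that each $f_i$ is $L_i$-smooth, $F$ is $\lambda$-strongly convex, $w^*\ne0$, and with probability at least $0.9$ the output $\hat w$ satisfies
\[
F(\hat w)-F(w^*)~\ge~\tfrac\lambda2\|\hat w-w^*\|^2~\ge~\tfrac1{13}\,e^{-84\,T/\Gamma}\cdot\tfrac\lambda2\|w^*\|^2~.
\]
\end{theorem}

For equal $L_i$, the Hessians of the hard functions are independent Gaussian matrices of norm of order $L$, shifted by a small multiple of the identity. Their average has norm of order $L/\sqrt n$, so solving the problem with full gradients takes about $(L/(\sqrt n\lambda))^{1/2}$ steps. The proof shows that $n/2$ queries make no more progress than a constant number of such steps.

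\subsection{Comparing the bounds}\label{sec:compare}

Given $L_1,\dots,L_n$ and $\lambda$, consider the algorithms that are $\epsilon$-accurate on all instances with these parameters, in all dimensions. Let $T^*(\epsilon)$ be the infimum of their worst-case expected number of queries.

\begin{corollary}\label{cor:tight}
There are universal constants $c,C>0$ such that, whenever $\Gamma\ge4n$ and $0<\epsilon\le1/100$,
\[
c\,\Gamma\log(1/\epsilon)~\le~T^*(\epsilon)~\le~e^{C\sqrt{\log(2n)}}\;\Gamma\log(1/\epsilon)~.
\]
If in addition $L_i=L\,i^{-a}$ for some $a\in[0,5/2)$, then, with constants that depend only on $a$,
\[
T^*(\epsilon)=\Theta\Big(n^{3/4-a/2}\sqrt{L/\lambda}\,\log(1/\epsilon)\Big)~.
\]
\end{corollary}

The case $a=0$ shows that the exponent $3/4$ is optimal. The threshold $2/5$ is optimal as well. Indeed, for the parameters $(L,0,\dots,0)$ we have $\Lambda_p/\Lambda_{2/5}=n^{5/2-1/p}$. For $p<2/5$ this ratio tends to zero, so the rate of Theorem~\ref{thm:upper} would contradict the corollary when $n$ and $L/\lambda$ are large.

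The same comparison holds when $F$ is only convex. With $T\ge6n$ queries in expectation, Theorem~\ref{thm:upper}(a) gives sub-optimality $O(N^2n^{3/2}\Lambda_p\|w^*\|^2/T^2)$. Choosing $\lambda$ in Theorem~\ref{thm:lower} so that $\Gamma=84\,T$ gives the lower bound $\Omega(n^{3/2}\Lambda_{2/5}\|w^*\|^2/T^2)$ for $T$ queries.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofUpper}

We measure a call with input $y$ and output $(x,g)$ against a point $u$ by
\begin{equation}\label{eqn:Delta}
\Delta_\eta(y,x,g;u)=F(x)-F(u)-g^\top(y-u)+\frac\eta2\|g\|^2~.
\end{equation}
This quantity is non-positive for an exact gradient step of size $\eta\le1/\bar L$. We will show that for $\Step_J$ it is non-positive in expectation with $\eta=\eta_J$. All the random variables in this proof take finitely many values.

Consider a call to $\Step_j$ with input $y$ and output $(x,g)$. Its \emph{leaves} are the calls to $\Step_0$ made during its execution. If $j=0$, the call is its own only leaf. For a leaf $\tau$, let $w_\tau$ be its input and let $q_l(\tau)$ be its sampling probabilities, with $q_0(\tau)=1$. By \eqref{eqn:t}, summing over the leaves of the call gives
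\begin{equation}\label{eqn:qsum}
\sum_\tau q_j(\tau)=1~.
\end{equation}
Let $\delta_l^2=n^{-2}\sum_{i\in I_l}L_i^2$, and associate two quantities with the call:
\begin{equation}\label{eqn:SR}
S=\|x-y\|^2+\sum_\tau q_j(\tau)\,\|w_\tau-y\|^2~,\qquad
R=\sum_\tau q_j(\tau)^2\sum_{l=j+1}^J\frac{\delta_l^2}{q_l(\tau)}\,\|w_\tau-v_l\|^2~.
\end{equation}
The first measures how far the call moves from its anchor. The second collects the variance caused by the groups above level $j$, whose anchors stay fixed during the call. We claim that for every $u$ that is determined before the call starts,
\begin{equation}\label{eqn:claim}
\E\left[\Delta_{\eta_j}(y,x,g;u)+\frac{\beta_j}{200\,\eta_j}\,S\right]~\le~\eta_0\,t_N^{2j}\;\E[R]~,
\end{equation}
where the expectations are conditioned on everything that precedes the call. The proof is by induction on $j$.

\paragraph{The base case.}
Let $j=0$. The estimate $g$ is unbiased, that is, $\E[g]=\nabla F(y)$. The indices are sampled independently, so by smoothness,
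\[
\E\|g-\nabla F(y)\|^2\le\sum_{l=1}^J\frac{\delta_l^2}{q_l}\|y-v_l\|^2=R~.
\]
Since $F$ is convex and $\bar L$-smooth, and $x=y-\eta_0g$, we have
\[
F(x)-F(u)\le\nabla F(y)^\top(y-u)-\eta_0\nabla F(y)^\top g+\frac{\bar L\eta_0^2}2\|g\|^2~.
\]
Take expectations and use $\E[\nabla F(y)^\top g]=\|\nabla F(y)\|^2\ge\E\|g\|^2-R$. Since $S=\eta_0^2\|g\|^2$, this gives
\[
\E[\Delta_{\eta_0}(y,x,g;u)]\le-\frac{1-\eta_0\bar L}{2\eta_0}\,\E[S]+\eta_0R~.
\]
Lemma~\ref{lem:params} shows that $\eta_0\bar L\le1/32$, and \eqref{eqn:claim} follows.

\paragraph{The inductive step.}
Let $j\ge1$. The call runs Algorithm 1 with $K=N$, $\sigma_0=t_N^2\eta_{j-1}$ and $\sigma_N=\eta_j$. Let $S_k,R_k$ be the quantities \eqref{eqn:SR} of its $k$th call to $\Step_{j-1}$, and let
\begin{equation}\label{eqn:ZY}
Z=\frac1N\sum_{k=1}^N\|z_{k-1}-y\|^2~,\qquad Y=\sum_{k=1}^Nt_k^2\,S_k~.
\end{equation}
The point $u_k=(1-1/t_k)x_{k-1}+u/t_k$ is determined before the $k$th inner call, so the induction hypothesis applies to it. Together with Lemma~\ref{lem:loop}, this yields
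\begin{equation}\label{eqn:step}
\E\left[\Delta_{\eta_j}(y,x,g;u)+\frac{\beta_j\eta_j}{2N}\sum_{k=1}^N\|s_k\|^2+\frac{\beta_{j-1}}{200\,t_N^2\eta_{j-1}}\,Y\right]
\le\eta_0t_N^{2j}\;\E\left[\sum_{k=1}^N\frac{t_k^2}{t_N^4}R_k\right].
\end{equation}
On the left-hand side, we use $z_0=y$, $\|z_k-y\|\le2\eta_j\|s_k\|$, $\beta_{j-1}=\beta_j/2$ and $t_N^2\eta_{j-1}\le\frac32\eta_j$ to get
\[
\frac{\beta_j\eta_j}{2N}\sum_{k=1}^N\|s_k\|^2+\frac{\beta_{j-1}}{200\,t_N^2\eta_{j-1}}\,Y
~\ge~\frac{\beta_j}{\eta_j}\left(\frac Z8+\frac Y{600}\right)~\ge~\frac{\beta_j}{100\,\eta_j}\,S~.
\]
The last inequality holds because $S\le12Z+24Y/N$ by Lemma~\ref{lem:spread}, and $N\ge144$.

For the right-hand side, note that a leaf $\tau$ of the $k$th inner call has $q_j(\tau)=(t_k/t_N^2)\,q_{j-1}(\tau)$. Separating the terms with $l=j$, for which $v_j=y$, we obtain
\[
\sum_{k=1}^N\frac{t_k^2}{t_N^4}R_k=R+\delta_j^2\sum_\tau q_j(\tau)\|w_\tau-y\|^2\le R+\delta_j^2S~.
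\]
By \eqref{eqn:eta} and $\sum_l\beta_l\le1$, we have $\eta_0t_N^{2j}=\eta_j\prod_{l=1}^j(1+\beta_l)\le3\eta_j$. By Lemma~\ref{lem:params}, $3\eta_j\delta_j^2\le\beta_j/(200\,\eta_j)$. Hence the right-hand side of \eqref{eqn:step} is at most
\[
\eta_0t_N^{2j}\,\E[R]+\frac{\beta_j}{200\,\eta_j}\,\E[S]~.
\]
Substituting the two bounds into \eqref{eqn:step} proves \eqref{eqn:claim}.

\paragraph{The rate.}
At level $J$ we have $R=0$, so \eqref{eqn:claim} gives $\E[\Delta_{\eta_J}]\le0$. Apply Lemma~\ref{lem:loop} to an epoch, in which every step size equals $\sigma=t_M^2\eta_J$. We obtain $\E[\Delta_\sigma(w,x_M,s_M;u)]\le0$, and therefore
\[
\E[F(x_M)]-F(u)\le\E\Big[s_M^\top(w-u)-\frac\sigma2\|s_M\|^2\Big]\le\frac{\|w-u\|^2}{2\sigma}\le\frac{8N^2\Lambda_p\|w-u\|^2}{\sqrt n\,M^2}~.
\]

A call to $\Step_j$ makes $|I_j|\le\nu_j$ queries at its anchor. By \eqref{eqn:qsum}, its leaves together sample each $i\in I_j$ once in expectation, and each sample costs two queries. One call to $\Step_J$ contains $N^{J-j}$ calls to $\Step_j$, so its expected number of queries is at most
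\[
\sum_{j=0}^J3N^{J-j}\nu_j=3n\sum_{j=0}^J2^{j-J}\le6n~.
\]
This proves (a). For the value of $M$ in (b), strong convexity and part (a) give
\[
\tfrac\lambda2\,\E\|x_M-w^*\|^2\le\E[F(x_M)-F(w^*)]\le\tfrac12\cdot\tfrac\lambda2\|w-w^*\|^2~.
\]
Iterating this over the epochs, starting from $w=0$, proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proofLower}

A $\mathrm{GOE}(d)$ matrix is a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2/d$ on the diagonal and $1/d$ above it. Its law is invariant under orthogonal changes of basis. We use two classical facts \citep[Theorems 2.1.1 and 2.1.22]{agz2010}. As $d\to\infty$, the empirical distribution of its eigenvalues converges weakly, in probability, to the semicircle law with density $\frac1{2\pi}\sqrt{4-s^2}$ on $[-2,2]$. Also, its spectral norm converges to $2$ in probability.

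\paragraph{The construction.}
Let $k$ attain the maximum in the definition of $\Gamma$, and set
\[
\gamma=\frac{12\,n\lambda}{\sqrt k\,L_k}=\frac{12k^2}{\Gamma^2}~,\qquad\zeta=2+\gamma~.
\]
The assumption $\Gamma\ge4n$ implies $\gamma<1$. Let $W_1,\dots,W_k$ be independent $\mathrm{GOE}(d)$ matrices. Then $W=k^{-1/2}\sum_iW_i$ is also $\mathrm{GOE}(d)$. Fix a unit vector $b$, let $f_i=0$ for $i>k$, and let
\[
f_i(w)=\frac{L_k}6\left(\frac12w^\top\Big(\frac\zeta{\sqrt k}I-W_i\Big)w-\frac{b^\top w}{\sqrt k}\right)\qquad(i\le k)~.
\]
The average of these functions is
\[
F(w)=\frac{2\lambda}\gamma\left(\frac12w^\top(\zeta I-W)w-b^\top w\right).
\]
Let $\mathcal E$ be the event that $\|W\|\le2+\gamma/2$ and $\|W_i\|\le3$ for all $i\le k$. Its probability tends to $1$ as $d\to\infty$. On $\mathcal E$, the Hessian of $f_i$ has norm at most $L_k\le L_i$ for $i\le k$, the function $F$ is $\lambda$-strongly convex, and $w^*=(\zeta I-W)^{-1}b\ne0$.

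Replacing $\zeta$ by $\zeta-\gamma/2$ in the definition of $f_i$ gives $L_i$-smooth functions $\phi_i$ with $F=\frac1n\sum_i\phi_i+\frac\lambda2\|\cdot\|^2$. The proof below therefore covers the regularized setting of \citet{shalev2016} as well.

For now, fix a deterministic algorithm. The answer to a query $(i,x)$ with $i\le k$ can be computed from $W_ix$, so we let the algorithm observe this vector. Queries with $i>k$ carry no information. After dropping them and padding, we may assume that there are exactly $T$ queries $(i_1,x_1),\dots,(i_T,x_T)$, all with $i_t\le k$. Write $x_{T+1}=\hat w$. For $0\le t\le T$ and $i\le k$, define
\[
Q_{i,t}=\spn\{x_s:s\le t,\ i_s=i\}~,\qquad
V_t=\spn\{b,\ x_1,\dots,x_{t+1},\ W_{i_1}x_1,\dots,W_{i_t}x_t\}~.
\]
These subspaces are determined by the first $t$ answers, and $V_t$ contains both $Q_{i,t}$ and $W_iQ_{i,t}$. Our potential function is $D_t=\dist(w^*,V_t)^2$. It is non-increasing in $t$, and $\|\hat w-w^*\|^2\ge D_T$.

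\paragraph{The main inequality.}
We claim that for each fixed $t$, with probability tending to $1$ as $d\to\infty$, uniformly over the algorithm, $\mathcal E$ holds and
\begin{equation}\label{eqn:main}
D_t~\ge~\frac1{6\sqrt\gamma}\cdot\frac1k\sum_{i=1}^k\Big(\dist(w^*,Q_{i,t})^2-D_t\Big)~.
\end{equation}
To prove this, condition on the first $t$ answers. Let $r=\dim V_t\le2t+2$, and let the columns of $U$ and $U_\perp$ be orthonormal bases of $V_t$ and $V_t^\perp$. Let $P_i$ be the orthogonal projection onto $Q_{i,t}^\perp$. Since $Q_{i,t}\subseteq V_t$, the matrix $\Pi_i=U^\top P_iU$ is an orthogonal projection on $\reals^r$, and we have $P_iU=U\Pi_i$ and $P_iU_\perp=U_\perp$. Since also $W_iQ_{i,t}\subseteq V_t$, we have
\[
U_\perp^\top W_i=U_\perp^\top P_iW_iP_i~.
\]
Let $B=U_\perp^\top WU_\perp$ and $C=U_\perp^\top WU$. By Lemma~\ref{lem:condition}, the conditional law of $(B,C)$ is the law of
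\[
\left(\frac1{\sqrt k}\sum_{i=1}^kU_\perp^\top\tilde W_iU_\perp~,~~\frac1{\sqrt k}\sum_{i=1}^k\big(U_\perp^\top\tilde W_iU\big)\Pi_i\right),
\]
where the $\tilde W_i$ are fresh independent $\mathrm{GOE}(d)$ matrices. By orthogonal invariance, $B$ is distributed as a principal $(d-r)\times(d-r)$ block of a $\mathrm{GOE}(d)$ matrix, and $C$ is independent of $B$. The rows of $C$ are independent $\mathcal N(0,\Sigma/d)$ vectors, where $\Sigma=\frac1k\sum_i\Pi_i$. Lemma~\ref{lem:resolvent} now shows that
\begin{equation}\label{eqn:psd}
C^\top(\zeta I-B)^{-2}C~\succeq~\frac1{6\sqrt\gamma}\,\Sigma
\end{equation}
with probability tending to $1$. The convergence is uniform in $\Sigma$ and in $r\le2t+2$, and hence in the algorithm and in the answers.

Suppose that $\mathcal E$ and \eqref{eqn:psd} hold, and write $w^*=U\alpha+U_\perp\alpha_\perp$. Multiplying $(\zeta I-W)w^*=b$ by $U_\perp^\top$ and using $b\in V_t$ gives $(\zeta I-B)\alpha_\perp=C\alpha$. Because \eqref{eqn:psd} is a matrix inequality, we may apply it to $\alpha$ even though $\alpha$ depends on $B$ and $C$. Thus,
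\[
D_t=\|\alpha_\perp\|^2=\alpha^\top C^\top(\zeta I-B)^{-2}C\alpha\ge\frac1{6\sqrt\gamma}\cdot\frac1k\sum_{i=1}^k\alpha^\top\Pi_i\alpha~.
\]
Finally, $\dist(w^*,Q_{i,t})^2=\|P_iw^*\|^2=\alpha^\top\Pi_i\alpha+D_t$, which proves \eqref{eqn:main}.

\paragraph{Unrolling the inequality.}
Choose $d$, depending only on $T,k,\gamma$, so that with probability at least $0.9$ the event $\mathcal E$ holds and \eqref{eqn:main} holds for all $t=0,\dots,T$. Suppose that this happens. Let $h=\lfloor k/2\rfloor+1$. For $t<0$, set $V_t=\{0\}$ and $D_t=\|w^*\|^2$.

For every $t\in\{0,\dots,T\}$, all but at most $h-1\le k/2$ of the indices $i\le k$ satisfy $Q_{i,t}\subseteq V_{t-h}$. Indeed, if $t\ge h$ then $V_{t-h}$ contains $x_1,\dots,x_{t-h+1}$, so only the indices $i_{t-h+2},\dots,i_t$ can fail. If $t<h$, then at most $h-1$ indices have been queried at all. Each index with $Q_{i,t}\subseteq V_{t-h}$ contributes at least $D_{t-h}-D_t\ge0$ to the sum in \eqref{eqn:main}, and the remaining terms are non-negative. Therefore,
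\[
D_t\ge\frac{D_{t-h}-D_t}{12\sqrt\gamma}~,\qquad\text{that is,}\qquad D_t\ge\frac{D_{t-h}}{1+12\sqrt\gamma}~.
\]
We apply this $\lfloor T/h\rfloor+1\le2T/k+1$ times. Since $\gamma<1$ and $\sqrt\gamma/k=\sqrt{12}/\Gamma$, we obtain
\[
\|\hat w-w^*\|^2\ge D_T\ge\tfrac1{13}\,e^{-24\sqrt\gamma\,T/k}\,\|w^*\|^2\ge\tfrac1{13}\,e^{-84\,T/\Gamma}\,\|w^*\|^2~.
\]

For a randomized algorithm, the argument applies to every value of the seed, with the same $d$. So $\mathcal E$ and the last display hold together with probability at least $0.9$ over the seed and the matrices. Hence there is a choice of the matrices in $\mathcal E$ for which the display holds with probability at least $0.9$ over the seed. The first inequality in the theorem follows from strong convexity. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}

Take an $\epsilon$-accurate algorithm that makes at most $T$ queries in expectation on every instance. Modify it to stop and output $0$ if it attempts more than $\lfloor2T\rfloor$ queries, and take the instance that Theorem~\ref{thm:lower} provides for the modified algorithm. By Markov's inequality, the two algorithms agree on this instance with probability at least $1/2$. The original output therefore obeys the bound of Theorem~\ref{thm:lower}, with $2T$ in place of $T$, with probability at least $0.4$. It follows that $\epsilon\ge\frac1{33}e^{-168T/\Gamma}$, so
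\[
T\ge\frac\Gamma{168}\,\ln\frac1{33\,\epsilon}~,
\]
which is $\Omega(\Gamma\log(1/\epsilon))$ for $\epsilon\le1/100$.

For the upper bound, $(k/n)^{1/p}=(n/k)^\theta(k/n)^{5/2}$ implies $\Lambda_p\le n^\theta\Lambda_{2/5}$. As $n\le\Gamma$, Theorem~\ref{thm:upper} gives $T^*(\epsilon)=O(Nn^{\theta/2}\,\Gamma\log(1/\epsilon))$. Choose $p$ so that $\theta=1/(2\sqrt{\log_2(2n)})$. Then both $N$ and $n^{\theta/2}$ are $e^{O(\sqrt{\log(2n)})}$.

If $L_i=L\,i^{-a}$ with $a\in[0,5/2)$, choose instead $1/p=\max\{a,2\}$. The maxima that define $\Lambda_p$ and $\Lambda_{2/5}$ are then both attained at $k=n$, so $\Lambda_p=\Lambda_{2/5}=Ln^{-a}$. Since $N$ depends only on $a$, Theorem~\ref{thm:upper} matches the lower bound. \qed

\subsection{Technical Lemmas}

The first lemma is the usual analysis of Nesterov's method, written in terms of \eqref{eqn:Delta} and retaining the gain from the decreasing step sizes.

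\begin{lemma}\label{lem:loop}
Suppose that $F$ is convex and that Algorithm 1 is run with $\sigma_0=t_K^2\eta$. For $u\in\reals^d$, let $u_k=(1-1/t_k)x_{k-1}+u/t_k$. Then
\[
\Delta_{\sigma_K}(y,x_K,s_K;u)+\sum_{k=1}^K\frac{\sigma_{k-1}-\sigma_k}2\|s_k\|^2~\le~\sum_{k=1}^K\frac{t_k^2}{t_K^2}\,\Delta_\eta(y_k,x_k,g_k;u_k)~.
\]
\end{lemma}
\begin{proof}
Let $A_k=t_k^2/t_K^2$ and $a_k=t_k/t_K^2=A_k-A_{k-1}$. By convexity, $A_kF(u_k)\le A_{k-1}F(x_{k-1})+a_kF(u)$. We also have
\[
A_k(y_k-u_k)=a_k(y-u-\sigma_{k-1}s_{k-1})~,\qquad A_k\eta=\sigma_0a_k^2\ge\sigma_{k-1}a_k^2~.
\]
Since $s_k=s_{k-1}+a_kg_k$, these facts give
\begin{align*}
A_k\,\Delta_\eta(y_k,x_k,g_k;u_k)\ge{}&A_kF(x_k)-A_{k-1}F(x_{k-1})-a_kF(u)-a_kg_k^\top(y-u)\\
&+\frac{\sigma_{k-1}}2\big(\|s_k\|^2-\|s_{k-1}\|^2\big)~.
\end{align*}
Sum over $k$ and use $A_0=0$, $A_K=1$ and $s_0=0$.
\end{proof}

\begin{lemma}\label{lem:spread}
For a call to $\Step_j$ with $j\ge1$, the quantities in \eqref{eqn:SR} and \eqref{eqn:ZY} satisfy $S\le12Z+24Y/N$.
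\end{lemma}
\begin{proof}
By \eqref{eqn:t}, $t_k^2y_k=t_{k-1}^2x_{k-1}+t_kz_{k-1}$. Induction on $k$ gives
\[
y_k-y=\bar z_k+\sum_{m<k}\frac{t_m^2}{t_k^2}(x_m-y_m)~,\qquad\text{where}\quad\bar z_k=\sum_{m\le k}\frac{t_m}{t_k^2}(z_{m-1}-y)~.
\]
The weights in $\bar z_k$ sum to one and are at most $1/t_k$, so $\|\bar z_k\|^2\le NZ/t_k$ by Jensen's inequality. By the Cauchy--Schwarz inequality and $t_m\le t_k$, every $w\in\reals^d$ satisfies
\[
\|w-y\|^2\le\frac{2NZ}{t_k}+\frac{2k}{t_k^2}\Big(t_k^2\|w-y_k\|^2+\sum_{m<k}t_m^2\|x_m-y_m\|^2\Big)~.
\]
We use this in two ways. We take $w=x_k$, or we average over the inputs $w=w_\tau$ of the leaves of the $k$th inner call, with weights $q_{j-1}(\tau)$. In both cases the expression in parentheses becomes at most $Y$. Since $k\le2t_k$, the resulting bound is at most $(2NZ+4Y)/t_k$. Recalling that $x=x_N$ and $q_j(\tau)=(t_k/t_N^2)\,q_{j-1}(\tau)$, we conclude that
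\[
S\le(2NZ+4Y)\Big(\frac1{t_N}+\frac N{t_N^2}\Big)\le(2NZ+4Y)\,\frac6N~.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:params}
We have $\eta_0\bar L\le1/32$, and $\eta_j^2\delta_j^2\le\beta_j/1024$ for $1\le j\le J$.
\end{lemma}
\begin{proof}
Let $\rho=N^2/16$. Since $N^\theta\ge64$, we have $(2N)^{1/p-1/2}=(2N)^{2-\theta}\le\rho$. By \eqref{eqn:t} and \eqref{eqn:eta}, $\eta_{j-1}\le8\eta_j/N^2=\eta_j/(2\rho)$, and so
\begin{equation}\label{eqn:etaBound}
\eta_j\le\frac{2^{j-J}\sqrt n}{64\,\Lambda_p\,\rho^{J-j+1}}\qquad(0\le j\le J)~.
\end{equation}
By \eqref{eqn:Lambda}, $L_i\le\Lambda_p(n/i)^{1/p}$. Using $1/p\ge2$ and $n<(2N)^{J+1}$, we get
\[
\bar L\le2\Lambda_p\,n^{1/p-1}\le2\Lambda_p\,\rho^{J+1}/\sqrt n~,
\]
and the first claim follows from \eqref{eqn:etaBound}. Next, every real $\nu\ge1$ satisfies
\[
\sum_{i>\nu}i^{-2/p}\le\nu^{-2/p}+\int_\nu^\infty s^{-2/p}\,ds\le2\nu^{1-2/p}~.
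\]
For $j\ge1$ we have $\nu_{j-1}\ge1$, and hence
\[
\delta_j^2\le\frac{2\Lambda_p^2}n\Big(\frac n{\nu_{j-1}}\Big)^{2/p-1}\le\frac{2\Lambda_p^2}n\,\rho^{2(J-j+1)}~.
\]
Together with \eqref{eqn:etaBound}, this gives $\eta_j^2\delta_j^2\le4^{j-J}/2048\le\beta_j/1024$.
\end{proof}

The next lemma extends the conditioning argument of \citet{simchowitz2018} to several matrices.

\begin{lemma}\label{lem:condition}
In the setting of Section~\ref{sec:proofLower}, let $P_i$ be the orthogonal projection onto $Q_{i,t}^\perp$. Conditioned on the first $t$ answers, $(P_iW_iP_i)_{i\le k}$ has the law of $(P_i\tilde W_iP_i)_{i\le k}$, where the $\tilde W_i$ are fresh independent $\mathrm{GOE}(d)$ matrices.
\end{lemma}
\begin{proof}
The claim is trivial for $t=0$. Assume it for $t$, condition on the first $t$ answers, and let $(i,x)$ be the next query. The answers determine $W_i$ on $Q_{i,t}$, so by symmetry they determine $W_i-P_iW_iP_i$. Observing $W_ix$ is therefore equivalent to observing $P_iW_iP_i\,v$, where $v=P_ix$. If $v=0$, nothing changes.

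Otherwise, choose an orthonormal basis of $Q_{i,t}^\perp$ whose first element is $v/\|v\|$. In this basis, $P_iW_iP_i$ is distributed as a principal block of a $\mathrm{GOE}(d)$ matrix, and the answer reveals exactly its first row and column. The remaining entries represent the compression of $W_i$ to $Q_{i,t+1}^\perp$. These entries and the matrices with other indices are jointly independent of the revealed entries, so their law is unchanged.
\end{proof}

\begin{lemma}\label{lem:resolvent}
Fix $r\ge1$ and $\gamma\in(0,1]$, and let $\zeta=2+\gamma$. Let $B$ be a principal $(d-r)\times(d-r)$ block of a $\mathrm{GOE}(d)$ matrix. Let $C$ be an independent $(d-r)\times r$ matrix with independent $\mathcal N(0,\Sigma/d)$ rows. Then, with probability tending to $1$ as $d\to\infty$, uniformly in $\Sigma\succeq0$, the matrix $\zeta I-B$ is invertible and $C^\top(\zeta I-B)^{-2}C\succeq\Sigma/(6\sqrt\gamma)$.
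\end{lemma}
\begin{proof}
We may write $C=d^{-1/2}G\,\Sigma^{1/2}$, where $G$ has independent standard Gaussian entries and is independent of $B$. With probability tending to $1$ we have $\|B\|\le2+\gamma/2$. In that case $H=(\zeta I-B)^{-2}$ exists and $\|H\|\le4/\gamma^2$. It suffices to show that $d^{-1}G^\top HG\succeq I/(6\sqrt\gamma)$ with probability tending to $1$, since this event does not involve $\Sigma$.

The integral of $(\zeta-s)^{-1}$ against the semicircle law is $\frac12(\zeta-\sqrt{\zeta^2-4})$. Differentiating in $\zeta$ gives the integral of $(\zeta-s)^{-2}$. This function of $s$ is bounded and continuous for $|s|\le2+\gamma/2$, so $d^{-1}\tr H$ converges in probability to
\[
m=\frac2{\sqrt{\zeta^2-4}\,\big(\zeta+\sqrt{\zeta^2-4}\big)}\ge\frac2{\sqrt{5\gamma}\,(3+\sqrt5)}>\frac1{6\sqrt\gamma}~.
\]
Given $B$, the $r\times r$ matrix $d^{-1}G^\top HG$ has mean $(d^{-1}\tr H)\,I$, and each of its entries has variance at most $2\|H\|^2/d$. By Chebyshev's inequality it converges to $mI$ in probability, which proves the lemma.
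\end{proof}

\section{Summary}

For a strongly convex average of smooth non-convex functions, the mean smoothness in the known rate can be replaced by any power mean of order greater than $2/5$. The threshold $2/5$ and the exponent $3/4$ are both optimal, and non-convexity of equally smooth individual functions costs a factor $n^{1/4}$ on ill-conditioned problems. Our bounds match up to constants for equal smoothness parameters and for power laws with exponent below $5/2$. For general parameters a factor $e^{O(\sqrt{\log n})}$ separates them, and we do not know whether it can be removed. It would also be useful to obtain the new rate with a single-loop method that has moderate constants.

\end{document}
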